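# The price of unknown transition densities in detecting a rare disorder of a Markov sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov sequence on a nonatomic state space changes its transition density at a geometric moment $\theta$ with mean $1/q$. The observer knows neither density and maximizes $\mathbf P(|\tau-\theta|\le d)$. The false alarm probability must be at most $\alpha$ for every stationary chain with one-step maximal correlation at most $\lambda<1$. We assume that the true densities are positive and satisfy integrability conditions, and that the true pre-change correlation is below $\lambda$. Let $D$ be the Kullback–Leibler rate, and let $J$ be the median of $D/2$, $D$ and $\log(1/\lambda)$. As $q\to0$ with $d\sim a\log(1/q)$, the best success probability tends to $0$ for $a<1/D$, to an explicit constant $s(\alpha)$ for $1/D<a<1/J$, and to $1$ for $a>1/J$. If false alarms must vanish uniformly on each of these classes of chains, the least delay is asymptotically twice the delay for known densities. This loss disappears when all the chains concerned are reversible.

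## 1 Introduction

In the disorder problem of Shiryaev [13], one tries to stop a random sequence soon after its law has changed. Bojdecki [2] proposed to maximize the probability of stopping within distance $d$ of the change. Sarnowski and Szajowski [11] found the optimal rule for Markov observations with a possibly uncountable state space. Later work on this criterion includes Moustakides [7] and Muravlev, Shiryaev and Zhitlukhin [8].

The rule of [11] needs both transition densities. When they are known and the disorder is rare, the attainable precision is about $\log(1/q)/D$, in agreement with the general theory of Lai [6] and of Tartakovsky and Veeravalli [14]. In applications the dependence usually has to be learned from the sequence being monitored. There are about $1/q$ observations to learn from, so one might expect the learning to cost nothing to first order.

Several results point that way. Bhattacharyya and Ramdas [1] obtain first-order optimal distribution-free detectors for independent observations. Saha and Ramdas [10] bound the delay through the Kullback–Leibler rate for unknown two-state chains. For unknown kernels on general spaces, Chen, Tang and Gupta [4] and Zhang et al. [15] give detectors under mixing assumptions, but do not identify the optimal constant.

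We determine this constant when false alarms are controlled over all chains with a given bound $\lambda$ on the maximal correlation. The state space is nonatomic, and the true pair of kernels is regular in the sense of Section 2, with pre-change correlation below $\lambda$. The information number is then
$$J_\lambda=\operatorname{median}\{D/2,\ \log(1/\lambda),\ D\}.$$
For $\lambda$ close to $1$ the delay therefore doubles, even if the true observations are independent. Between the precisions given by $D$ and by $J_\lambda$, the best success probability has a limit that depends only on the false alarm level. It is attained by a waiting rule like those of the best choice problem with a random number of objects [9].

The factor two has a simple source. The observed past shows that a pattern is rare only down to frequency about $q$. As in the Erdős–Rényi law [5], the shortest stretch of post-change type not seen before has length about $\log(1/q)/D$. A correlation bound makes two such stretches in succession much rarer than one, which gives a rule with doubled delay. The main difficulty is the converse. We construct a chain with small maximal correlation which imitates the pre-change law, except that it occasionally joins two shorter stretches into a false disorder.

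The problem is stated in Section 2 and solved in Section 3. Section 4 treats Gaussian autoregression. Three technical lemmas are proved in the appendix.

## 2 Formulation of the problem

Let $\mathbb E$ be a Borel subset of $\mathbb R$ with a nonatomic $\sigma$-finite measure $\mu$. Consider a stationary Markov chain with invariant probability $\pi$, whose kernel $P$ has a density with respect to $\mu$. Its *maximal correlation* $\rho(P)$ is the norm of $P$ on the mean-zero subspace of $L^2(\pi)$. Let $\mathcal K_\lambda$, $0\le\lambda<1$, be the class of such chains with $\rho(P)\le\lambda$. The class $\mathcal K_0$ consists of independent sequences.

If $U$ depends on $X_0,\dots,X_t$ and $W$ on $X_{t+j},X_{t+j+1},\dots$, then for a chain in $\mathcal K_\lambda$ the Markov property gives (see also [3])
$$|\operatorname{Cov}(U,W)|\le\lambda^j\sqrt{\operatorname{Var}U\operatorname{Var}W}.\tag{1}$$
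We also use the following form of the Cauchy–Schwarz inequality. If a measure $G$ on pairs has marginals at most $c\pi$ and $c'\pi$, then
$$\Big|\int f(x)g(y)\,G(dx,dy)\Big|\le\sqrt{cc'}\,\|f\|_{L^2(\pi)}\|g\|_{L^2(\pi)}.\tag{2}$$

The disorder moment has the law $\mathbf P(\theta=j)=p^{j-1}q$, $j\ge1$, where $p=1-q$. Put $L=\log(1/q)$. Two kernels $P^0,P^1$ have densities $f^i_x(y)$ and invariant probabilities $\pi_i$. The variable $X_0$ has law $\pi_0$. Given $\theta$, the transition to $X_n$ follows $P^0$ for $n<\theta$ and $P^1$ for $n\ge\theta$. We write $\mathbf P_\infty$ for the law without a change, and $\mathbf E_1$ for the integral with respect to $\pi_1(dx)P^1(x,dy)$.

A *rule* is a stopping time, possibly randomized and possibly infinite. Its false alarm probability
$$\mathbf P(\tau<\theta)=\mathbf E_\infty p^\tau$$
depends only on the pre-change chain. Let $\mathfrak S(\alpha,\lambda)$ be the set of rules for which this probability is at most $\alpha$ for every pre-change chain in $\mathcal K_\lambda$. We look for
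$$V(q,d)=\sup_{\tau\in\mathfrak S(\alpha,\lambda)}\mathbf P(|\tau-\theta|\le d),\tag{3}$$
evaluated at the true pair $(P^0,P^1)$. The supremum allows rules designed for this pair, and our upper bounds cover them. The rules we construct do not depend on the pair.

The true pair is called *regular* if:

- **(R1)** $f^0$ and $f^1$ are strictly positive;
- **(R2)** the density $z(x,y)$ of $P^0(x,\cdot)$ with respect to $\pi_0$ belongs to $L^2(\pi_0\otimes\pi_0)$;
- **(R3)** $D=\mathbf E_1\log(f^1/f^0)$ lies in $(0,\infty)$, and $\int\log(d\pi_1/d\pi_0)\,d\pi_1<\infty$.

For a regular pair, $P^0$ is compact with a strictly positive kernel, so $\rho(P^0)<1$. The measures $\pi_0,\pi_1,\mu$ are equivalent, and $P^1$ is irreducible and aperiodic. If $(x_i)$ is a $P^1$-chain started from $\pi_0$ and $\mathbf E_1|\psi|<\infty$, the ergodic theorem gives
$$\max_{t\le n}\Big|\sum_{i=1}^t\psi(x_{i-1},x_i)-t\,\mathbf E_1\psi\Big|=o(n)\quad\text{a.s.}\tag{4}$$

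Finally, for $0<\alpha<1$ put
$$J_\lambda=\max\big\{D/2,\ \min\{D,\log(1/\lambda)\}\big\},\qquad s(\alpha)=\inf_{r>0}\Big(\frac{\alpha(1+r)}r\Big)^{1/(1+r)}.$$
We have $\alpha\le s(\alpha)<1$, and $s(\alpha)\to0$ as $\alpha\to0$. Unless stated otherwise, limits are taken as $q\to0$.

## 3 Solution of the problem

Let $\Psi$ be the countable set of rational-valued functions on $\mathbb R^2$ that are constant on the rectangles of a finite grid with rational cut points. Fix an enumeration of $\Psi$. For $\psi\in\Psi$ and a stationary chain, put
$$A_k=\Big\{\sum_{i=1}^k\psi(X_{i-1},X_i)\ge0\Big\},\qquad\gamma_k=\mathbf P_\infty(A_k),$$
$$u_k(x)=\mathbf P_\infty(A_k\mid X_0=x),\qquad u_k^*(x)=\mathbf P_\infty(A_k\mid X_k=x).$$
Let $H=H(\psi,m,n)$ be the event that the sum of $\psi$ is nonnegative over every block of at least $m$ consecutive transitions of $X_0,\dots,X_n$. The first two lemmas bound $\mathbf P_\infty(H)$ in terms of the $\gamma_k$, which can be estimated.

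**Lemma 1.** *For a chain in $\mathcal K_\lambda$ and $m\le k<n/2$,*
$$\mathbf P_\infty(H)\le\gamma_k^2+\lambda^{n-2k}\gamma_k.\tag{5}$$
*If the chain is reversible and $\psi$ is symmetric, then also*
$$\mathbf P_\infty(H)\le\gamma_k^2+\lambda^{n-2k}\gamma_{2k}.\tag{6}$$

*Proof.* On $H$ the first $k$ transitions have a nonnegative sum, and so do the last $k$. Hence
$$\mathbf P_\infty(H)\le\langle u_k^*,P^{n-2k}u_k\rangle\le\gamma_k^2+\lambda^{n-2k}\|u_k^*\|\,\|u_k\|.$$
Both functions take values in $[0,1]$ and have mean $\gamma_k$, which gives (5). In the reversible, symmetric case $u_k=u_k^*$, and $\|u_k\|^2=\langle u_k^*,u_k\rangle\le\gamma_{2k}$. ∎

**Lemma 2.** *Let $1\le m\le l\le n$ and $R,\xi>0$. Suppose that*

*(i) $\|\mathbb I_BP\,\mathbb I_B\|\le e^{-R}$ whenever $\pi(B)\le\xi$;*

*(ii) $\gamma_k\le\xi e^{-Rk}/(2n)$ for $m\le k\le l$.*

*Then*
$$\mathbf P_\infty(H)\le(n+2)^{1+n/m}\exp\{-R[n-(m+1)(1+n/l)]\}.\tag{7}$$
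*For a chain in $\mathcal K_\lambda$, condition (i) holds if $\lambda+\xi\le e^{-R}$.*

*Proof.* For $f,g$ supported on $B$ we have $|\langle f,Pg\rangle|\le(\pi(B)+\lambda)\|f\|\|g\|$. This is the last assertion.

Let $B$ be the set of $x$ with $\max\{u_k(x),u_k^*(x)\}>e^{-Rk}$ for some $k\in[m,l]$. By (ii) and Markov's inequality, $\pi(B)\le\xi$. Within $\{0,\dots,n\}$, let $t_0$ be the first time outside $B$. Let $t_{i+1}$ be the first time outside $B$ that is at least $t_i+m$. There are at most $(n+2)^{1+n/m}$ possible sequences $(t_0,\dots,t_j)$, including the empty one. By (i), the empty one has probability at most $e^{-Rn}$.

Fix a nonempty sequence and cut the path at its terms. To an event on a piece associate the operator
$$f\mapsto\mathbf E_\infty[\mathbb I_{\rm event}f(X_{\rm end})\mid X_{\rm start}].$$
The probability that $H$ and this sequence occur is at most the product of the following operator norms.

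- Before $t_0$ the path stays in $B$. The norm is at most $e^{-R(t_0-1)}$.
- On a piece of length $k=t_{i+1}-t_i\le l$, the sum of $\psi$ is nonnegative and both ends lie outside $B$. By (2) and the definition of $B$, the norm is at most $e^{-Rk}$.
- A piece of length $k>l$ contains $k-m$ consecutive states in $B$. The norm is at most $e^{-R(k-m-1)}$. There are at most $n/l$ such pieces.
- From $t_j+m$ on, the path stays in $B$. The norm for the last piece is at most $e^{-R(n-t_j-m)}$.

Multiplying and summing over the sequences gives (7). ∎

We now define a rule $\tau_\lambda$. Put $N=\lceil1/(qL)\rceil$ and $N_1=N+\lceil L^2\rceil$. For each of the first $\lfloor L\rfloor$ functions $\psi\in\Psi$ and each $k\le L^2$, let $\hat\gamma_k$ be the frequency of $A_k$ among the windows starting at $0,\dots,N-1$. Put
$$\bar\gamma_k=2\hat\gamma_k+qL^8.$$
A *test* is a triple $(\psi,m,n)$ with such a $\psi$ and $1\le m\le n\le L^2$. It is *certified* if, with $\bar\gamma$ in place of $\gamma$, some instance of (5) or (7) has right side at most $qL^{-6}$. In (7) we take $\xi=1/L$, and we require (ii) and $\lambda+\xi\le e^{-R}$. A test *fires* at time $t$ if $(X_{t-n},\dots,X_t)\in H(\psi,m,n)$. Let
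$$\tau_\lambda=\inf\{t\ge3N_1:\ \text{a certified test fires at }t\}.$$

**Lemma 3.** *(a) If $1-\lambda\ge L^{-2}$, then $\mathbf P(\tau_\lambda<\theta)\le17/L$ for every pre-change chain in $\mathcal K_\lambda$.*

*(b) For a regular pair, fixed $\lambda$ and $a>1/J_\lambda$, we have $\mathbf P(\tau_\lambda\le\theta+aL)\to1$. The same holds for $\lambda=1-L^{-1/2}$ and $a>2/D$.*

*Proof.* Part (a). By (1),
$$\operatorname{Var}\hat\gamma_k\le\frac{\gamma_k}N\Big(2k+\frac2{1-\lambda}\Big)\le4qL^3\gamma_k.$$
The inequality $\bar\gamma_k<\gamma_k$ requires $\gamma_k>qL^8$ and $\hat\gamma_k<\gamma_k/2$. By Chebyshev's inequality its probability is at most $16L^{-5}$. There are at most $L^3$ pairs $(\psi,k)$. So, outside an event of probability $16L^{-2}$, every certified test satisfies $\mathbf P_\infty(H)\le qL^{-6}$.

The tests with this last property form a deterministic set with at most $L^5$ elements. One of them fires before $\theta$ with probability at most $L^5qL^{-6}\sum_tp^t\le1/L$.

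Part (b). We have $\mathbf P(\theta\le3N_1)\to0$, so the estimates may be treated as computed from pre-change data. By Markov's inequality, with probability at least $1-1/L$ they all satisfy
$$\bar\gamma_k\le2L^4\gamma_k+qL^8.\tag{8}$$
Take $D'<D$ close to $D$. Lemma A.1 gives $\psi\in\Psi$ with $\mathbf E_1\psi>0$ and $\gamma_k\le e^{-D'k}$ for large $k$. Put $n=\lfloor aL\rfloor$.

Suppose first that $a>2/D$, and choose $D'$ with $a>2/D'$. For $m=k=\lceil L/D'\rceil$, (8) gives $\bar\gamma_k\le3qL^8$. Since $n-2k$ is of order $L$, the factor $\lambda^{n-2k}$ decays faster than any power of $L$. This remains true for $\lambda=1-L^{-1/2}$. So (5) certifies the test for small $q$.

Suppose next that $a\min\{D,\log(1/\lambda)\}>1$. Choose $D'$ and $R$ with $1/a<R<\min\{D',\log(1/\lambda)\}$. Choose $\delta>0$ with $aR(1-2\delta)>1$ and $aR\delta<1$. Put $l=\lceil\delta n\rceil$ and $m=\lceil\delta^2n\rceil$. For small $q$, (8) implies (ii) for $\bar\gamma$. The right side of (7) is $q^{aR(1-\delta-\delta^2)+o(1)}$, so the test is certified.

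In both cases $m/n$ is bounded away from zero. By (4), the test fires at time $\theta-1+n$ with probability tending to one. ∎

The next rule accepts an anomaly whose rarity cannot be certified on $\mathcal K_\lambda$, provided that it is the first anomaly and comes late enough.

**Lemma 4.** *Let $d/L\to a\in(0,\infty)$. There are rules in $\mathfrak S(\alpha,\lambda)$, depending only on $q,d,\alpha,\lambda$, such that*
$$\liminf\mathbf P(|\tau-\theta|\le d)\ge s(\alpha)$$
*for every regular pair with $\rho(P^0)\le\lambda$ and $aD>1$.*

*Proof.* Put $\lambda_0=e^{-2L/d}$. Define $\sigma$ like $\tau_{\lambda_0}$, using only (7) for certification. For $x>0$, let $\tau=\sigma$ if $\sigma\ge x/q$, and $\tau=\infty$ otherwise.

Consider the true pair first. By (R2),
$$\sup_{\pi_0(B)\le1/L}\|\mathbb I_BP^0\mathbb I_B\|^2\le\sup_{\pi_0(B)\le1/L}\int_{B\times B}z^2\,d(\pi_0\otimes\pi_0)\to0,$$
whereas $\lambda_0\to e^{-2/a}>0$. So for small $q$, condition (i) of Lemma 2 holds for every $R$ that the rule may use. The proof of Lemma 3(a) then gives $\mathbf P(\sigma<\theta)\to0$. The second case in the proof of Lemma 3(b), with a slightly smaller $a$, gives $\mathbf P(\sigma\le\theta+d)\to1$. Hence the success probability of $\tau$ is at least $e^{-x}-o(1)$.

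It remains to bound false alarms uniformly on $\mathcal K_\lambda$. First fix a deterministic set of tests. Let $T(t)$ be the $\mathbf P_\infty$-probability that none of them fires at $t$ given consecutive times. By stationarity, $T(t)-T(t+1)$ is nonincreasing in $t$, and so it is at most $1/t$. Separate two time intervals by a gap of length $g=2\lceil L^2\rceil$ and apply (1). This gives
$$|T(t+t')-T(t)T(t')|\le2g/t+\lambda^{L^2}.$$
Along any sequence of chains, sets of tests and values $q\to0$, every subsequential limit of $y\mapsto T(\lfloor y/q\rfloor)$ is therefore monotone and multiplicative. It equals $e^{-ry}$ for some $r\in[0,\infty]$. The false alarm probability is thus at most
$$\sup_{r>0}\int_x^\infty e^{-y}re^{-ry}\,dy+o(1)=\sup_{r>0}\frac{re^{-(1+r)x}}{1+r}+o(1),\tag{9}$$
uniformly in the chain and the set of tests.

The actual set of certified tests has at most $2^{L^5}$ possible values. It is determined by observations at distance at least $N_1$ from the monitored windows. By (1), its randomness adds at most $2^{L^5}\lambda^{N_1}=o(1)$ to (9).

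If $e^{-x}<s(\alpha)$, the supremum in (9) is at most $\alpha e^{-x}/s(\alpha)<\alpha$. So $\tau\in\mathfrak S(\alpha,\lambda)$ for $q\le q_0(x,\alpha,\lambda)$. Finally, let $e^{-x}$ increase to $s(\alpha)$ slowly enough as $q\to0$. ∎

We turn to upper bounds. The first is the change of measure argument of Lai [6].

**Lemma 5.** *For a regular pair and $a<1/D$, we have $\mathbf P(|\tau-\theta|\le aL)\to0$ uniformly over all rules.*

*Proof.* Put $d=\lfloor aL\rfloor$ and take $c\in(aD,1)$. By (4), with probability tending to one, the log-likelihood ratio of the first $k$ post-change transitions is at most $cL$ for all $k\le d+1$. Changing the measure on this event gives
$$\mathbf P(|\tau-\theta|\le d)\le o(1)+e^{cL}\sum_tq\,\mathbf P_\infty(|\tau-t|\le d)\le o(1)+(2d+1)q^{1-c}.\qquad∎$$

**Lemma 6.** *Let the pair be regular, let $\rho(P^0)<\lambda<1$, and let $a>0$ satisfy $a\max\{D/2,\log(1/\lambda)\}<1$. For any rules $\tau=\tau_q\in\mathfrak S(\alpha,\lambda)$,*
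$$\limsup\mathbf P(\tau\le\theta+aL)\le s(\alpha).$$

*Proof.* Fix $r,K>0$. Put $d=\lfloor aL\rfloor$ and $\phi_t=\mathbf P(\tau\le\theta+d\mid\theta=t+1)$. We construct chains in $\mathcal K_\lambda$ that imitate the disorder at rate $rq$.

*Step 1: parameters.* Choose $\lambda'\in(\rho(P^0),\lambda)$ so that $\kappa=\max\{D,2\log(1/\lambda')\}$ satisfies $a\kappa<2$. Choose $\vartheta\in(0,1/2]$ with $\lambda'+6\sqrt\vartheta<\lambda$. Then choose an integer $j$ with
$$\frac a2\Big(\kappa+\frac{2+2\log(1/\vartheta)}j\Big)<1.\tag{10}$$
Put
$$b=\Big\lceil\frac{d+1}{2j}\Big\rceil,\qquad h=jb,\qquad\delta=j^{-2},$$
$$\chi=\frac{e^{-2\delta h}}{2b},\qquad\varepsilon=\vartheta^{2b},\qquad\eta=(h+3\vartheta^{-b})\varepsilon.$$
Then $2h\ge d+1$ and $h\eta\to0$. By (10),
$$\beta:=\frac{rq\,e^{\kappa h}}{(1-\eta)^2\varepsilon\chi^j}\to0.\tag{11}$$

*Step 2: a finite alphabet.* Let $Q$ be the following law of $(x_0,\dots,x_{2h+1})$. The variable $x_0$ has law $\pi_0$, the next $2h$ transitions follow $P^1$, and $x_{2h+1}$ is an independent draw from $\pi_0$.

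Partition $\mathbb E$ into finitely many cells of positive measure, called *letters*. Let $\pi$ be the law of the cell of $X_0$. Let $P$ be the transition matrix from the cell of $X_0$ to the cell of $X_1$ under $\mathbf P_\infty$. Then $\rho(P)\le\rho(P^0)$. We also write $Q$ for the induced law of words of letters, and for its marginals. Letters are turned into observations by drawing independently from $\pi_0$ conditioned on each cell.

For fixed $q$, refine the partition. The densities of $\pi_0(dx)P^0(x,dy)$ and of $Q$ with respect to powers of $\pi_0$ are the $L^1$ limits of their averages over cells. Together with Lemma A.2, this lets us choose a partition, depending on $q$, with two properties.

- Take $t\le K/q$ steps of the stationary $P$-chain, continue by $Q$ conditioned on its first letter, and turn the letters into observations. The law of the observations up to time $t+2h$ is within $o(1)$ in total variation of the true law given $\theta=t+1$, uniformly in $t$.
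- With $Q$-probability $1-o(1)$, the word is *good* in the following sense.

A prefix $(x_0,\dots,x_t)$, $t\le h$, is good if for every $i\le t$ its first $i+1$ letters have a log-likelihood ratio within $\delta h$ of $iD$. The ratio is that of $Q$ to the stationary $P$-chain. Good suffixes are defined in the same way, reading from the end. A whole word is good if both of its halves are.

*Step 3: adding hidden states.* For a prefix $w=(x_0,\dots,x_t)$ put
$$M(w)=\frac{Q(w)}{\pi(x_0)}\,e^{-\kappa t}\chi^{\lceil t/b\rceil}\,\mathbb I_{\{w\text{ good}\}}.$$
Define $M^*$ in the same way for suffixes read backwards. Since $e^{-\kappa}\le\lambda'^2$, both functions satisfy (A1) of Lemma A.3. Since $\kappa\ge D$ and $\chi e^{2\delta h}=1/(2b)$, both satisfy (A2) with $1/(2b)$ in place of $1/b$. For $M^*$ the underlying kernel is the time reversal of $P$.

Apply Lemma A.3 to the reversed $P$-chain and $M^*$, and reverse the resulting chain. Its states still show the $P$-chain. Each good suffix of at least two letters now has a state, its *suffix tag*, which shows its first letter. This state has a unique successor, obtained by deleting that letter. Transitions between plain states have probability at least $(1-\eta)^2P$.

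Apply Lemma A.3 again, to this new chain. Use $M$ on words of plain states, and zero on all other words of positive level. Condition (A2) holds because $(1-\eta)^{-2b}\le2$ for small $q$.

We obtain a finite stationary chain that shows exactly the $P$-chain. Let $\nu$ be its invariant law and $F$ the law of two consecutive states. Its maximal correlation is at most $\lambda'+6\sqrt\vartheta+o(1)$. Three kinds of its states will matter.

- *Base states* $x$ are plain in both applications. They satisfy $(1-\eta)^2\pi(x)\le\nu(x)\le\pi(x)$.
- *Prefix tags* are the tags of the second application. Each has a unique predecessor.
- *Suffix tags* are taken as plain states of the second application. Each moves to its successor with probability at least $1-\eta$.

The tag of a good prefix or suffix $w$ has mass
$$\nu(w)\ge(1-\eta)^2\varepsilon e^{-\kappa h}\chi^jQ(w).\tag{12}$$

*Step 4: inserting false disorders.* A good word $\omega=(x_0,\dots,x_{2h+1})$ determines a *route*. It starts at the base state $x_0$ and passes through the prefix tags up to $(x_0,\dots,x_h)$. It then jumps to the suffix tag $(x_{h+1},\dots,x_{2h+1})$ and follows the successors to the base state $x_{2h+1}$. The route shows $\omega$.

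Let $G$ be the measure on pairs of states obtained by giving weight $rqQ(\omega)$ to each edge of the route of each good $\omega$. The first and last marginals of $Q$ both equal $\pi$. So the weight leaving a base state $x$, and the weight entering it, are each at most $rq\pi(x)$. The two deficits have the same total. Add to $G$ a coupling of the deficits, on edges between base states.

Now the two marginals of $G$ coincide. Denote them by $g$. We have $g=rq\pi$ on base states, and $g\le\beta\nu$ everywhere by (11) and (12).

Put $F'=F+G$ and $\nu'=\nu+g$. The kernel $F'(y,y')/\nu'(y)$ has an invariant law proportional to $\nu'$. If $f_1,f_2$ have mean zero and norm one with respect to $\nu'$, then $|\nu(f_i)|\le\beta$. By (2), the maximal correlation of the new chain exceeds that of the old one by at most $\beta^2+\beta$. It is therefore below $\lambda$ for small $q$.

*Step 5: the law of the new chain.* Run the new chain in stationarity. When it crosses an edge $e$ from a prefix tag to a suffix tag, colour the step red with probability $G(e)/F'(e)$. Let $B_t$ be the event that:

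- the chain is in base states at times $0$ and $t$;
- there is no red step up to time $t$;
- from time $t$ it follows a route whose middle step is red.

These events are disjoint, because the first red step determines $t$.

Take a path of $t\le K/q$ steps between base states. We compare its probability under $F'$, with no red step, to its probability under $F$.

- A step from a base state $x$ to a state other than a prefix tag is multiplied by at least $\nu(x)/\nu'(x)\ge1-rq/(1-\eta)^2$.
- Consider a passage from $x$ through prefix tags $w_1,\dots,w_i$ and out to a state $y$. Since predecessors are unique, the transition probabilities telescope. The passage has probability $F(w_i,y)/\nu'(x)$ in the new chain and $F(w_i,y)/\nu(x)$ in the old one. The factor is again $\nu(x)/\nu'(x)$.
- A step from a suffix tag to its successor does not become less likely.
- Any other step from a suffix tag $v$ is multiplied by at least $1-g(v)/\nu(v)$. Let $W$ be the sum of the ratios $g(v)/\nu(v)$ over such steps of the path. Under $F$ its mean is at most $t\eta\sum_vg(v)\le t\eta hrq=o(1)$.
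- The other steps are unchanged, and the initial probability is multiplied by at least $1/(1+\beta)$.

The total factor is thus at least $(1-o(1))e^{-rqt}(1-W)^+$. From a base state $x_0$, the route of a good word $\omega$ is followed, with a red middle step, with probability at least
$$\frac{rqQ(\omega)(1-\eta)^h}{\nu'(x_0)}\ge(1-o(1))\,rq\,\frac{Q(\omega)}{\pi(x_0)}.$$

Turn the shown letters into observations, and call the resulting law $\mathbf P'$. Under $F$ the shown sequence is the $P$-chain, and the states at times $0$ and $t$ are base states with probability $1-o(1)$. Step 2 now gives, uniformly in $t\le K/q$,
$$\mathbf P'(B_t,\ \tau\le t+1+d)\ge rq\,e^{-rqt}(\phi_t-o(1)).\tag{13}$$

*Step 6: return to Markov chains on $\mathbb E$.* We encode the hidden state in the position of the observation within its cell. A device of this kind was used by Shah and Peters [12] for tests of conditional independence.

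If a letter is shown by $n_c$ hidden states, divide its cell into $n_cZ$ pieces of equal $\pi_0$-measure. Give $Z$ pieces to each of these states, uniformly at random. Let each state emit an observation from $\pi_0$ conditioned on its own pieces. For each allocation the observation determines the state. The observations then form a stationary Markov chain with a density and with the same maximal correlation as the hidden chain. This chain belongs to $\mathcal K_\lambda$, so its false alarm probability is at most $\alpha$.

Average over the allocations, and condition on a hidden path of length $n$. With probability at least $1-n^2/Z$ the sampled pieces are distinct. They are then uniformly distributed among the distinct pieces of the appropriate cells. The same is true under $\mathbf P'$. So the averaged law tends to $\mathbf P'$ in total variation on every finite horizon as $Z\to\infty$. Hence $\mathbf E'p^\tau\le\alpha$.

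*Step 7: conclusion.* Multiply (13) by $p^{t+1+d}$ and sum over $t$. Since $K$ is arbitrary,
$$\limsup\sum_{t\ge0}rq\,e^{-(1+r)qt}\phi_t\le\alpha.$$
Put $\phi(u)=\phi_t$ for $e^{-q(t+1)}<u\le e^{-qt}$, and $S=\int_0^1\phi(u)\,du$. Then $\mathbf P(\tau\le\theta+d)=S+o(1)$, and the last sum is $\int_0^1ru^r\phi(u)\,du+o(1)$. As $0\le\phi\le1$, this integral is at least
$$\int_0^Sru^r\,du=\frac{rS^{1+r}}{1+r}.$$
So $\limsup S\le(\alpha(1+r)/r)^{1/(1+r)}$ for every $r>0$. ∎

We can now state the main result.

**Theorem 1.** *Let $0<\alpha<1$ and $0\le\lambda<1$. Let the true pair be regular with $\rho(P^0)\le\lambda$. Let $q\to0$ and $d/\log(1/q)\to a\in(0,\infty)$. The value of problem (3) behaves as follows.*

*(a) If $a<1/D$, then $V(q,d)\to0$.*

*(b) If $1/D<a<1/J_\lambda$ and $\rho(P^0)<\lambda$, then $V(q,d)\to s(\alpha)$. The limit is attained by the rules of Lemma 4.*

*(c) If $a>1/J_\lambda$, then $V(q,d)\to1$. The limit is attained by $\tau_\lambda$, which depends only on $q$ and $\lambda$.*

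*Proof.* Part (a) follows from Lemma 5 and part (c) from Lemma 3. In part (b) we have $J_\lambda<D$, so $J_\lambda=\max\{D/2,\log(1/\lambda)\}$. Lemma 6, with a slightly larger $a$, gives the upper bound. Lemma 4 gives the lower bound. ∎

For $\lambda\le e^{-D}$, and in particular for the class of independent sequences, the range in (b) is empty. The next theorem treats an observer who has no numerical bound on the correlation.

**Theorem 2.** *(a) There is a rule $\tau^*$, depending only on $q$, whose false alarm probability tends to zero uniformly on $\mathcal K_\lambda$ for every $\lambda<1$, and such that for every regular pair*
$$\frac{\tau^*-\theta}{\log(1/q)}\to\frac2D\quad\text{in probability}.$$
*Every family of rules with this false alarm property satisfies $\mathbf P(\tau\le\theta+a\log(1/q))\to0$ for every regular pair and every $a<2/D$.*

*(b) There is a rule $\tau^{**}$, depending only on $q$, whose false alarm probability tends to zero uniformly on the reversible chains of $\mathcal K_\lambda$ for every $\lambda<1$, and such that for every regular pair of reversible kernels*
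$$\frac{\tau^{**}-\theta}{\log(1/q)}\to\frac1D\quad\text{in probability}.$$

*Proof.* Part (a). Take $\tau^*=\tau_\lambda$ with $\lambda=1-L^{-1/2}$. Lemma 3 gives the false alarm property and the upper bound on the delay. For the converse, fix $\lambda<1$ larger than both $\rho(P^0)$ and $e^{-D/2}$. For each $\alpha$, the rules belong to $\mathfrak S(\alpha,\lambda)$ when $q$ is small. Apply Lemma 6 and let $\alpha\to0$.

Part (b). Define $\tau^{**}$ like $\tau^*$, but use only symmetric $\psi$ and certify by (6). The proof of Lemma 3(a) applies unchanged to reversible chains.

Let $a>1/D$, and choose $D'<D$ and $a'$ with $1/D'<a'<a$. Replace the function of Lemma A.1 by $\psi(x,y)+\psi(y,x)$. By reversibility its $\mathbf E_1$-mean is positive, and $\gamma_k\le2e^{-D'k}$ for large $k$. Take $m=k=\lceil a'L/2\rceil$ and $n=\lfloor aL\rfloor$. On the event (8), for small $q$ we have $\bar\gamma_{2k}\le3qL^8$ and $\bar\gamma_k^2\le q^{1+c}$ with some $c>0$. So (6) certifies the test. By (4) it fires by time $\theta+aL$ with probability tending to one. Lemma 5 and the false alarm bound give the matching lower bound. ∎

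The boundary cases $a=1/D$ and $a=1/J_\lambda$ of Theorem 1 are not decided here, nor is the case $\rho(P^0)=\lambda$ in part (b). The logarithmic factors in the rules were chosen for ease of proof and are not tuned for moderate $q$.

## 4 Example

Let
$$X_n-m_i=\varphi(X_{n-1}-m_i)+\sqrt{1-\varphi^2}\,\zeta_n,$$
where $|\varphi|<1$ and the $\zeta_n$ are independent standard normal variables. The mean changes from $m_0=0$ to $m_1=\Delta\ne0$. The operator $P^0$ is self-adjoint with eigenvalues $\varphi^k$, $k\ge0$. So the pair is regular, and
$$\rho(P^0)=|\varphi|,\qquad D=\frac{\Delta^2(1-\varphi)}{2(1+\varphi)}.$$

Take $\varphi=0$ and $\Delta=1$. The observations are then independent and $D=1/2$. The critical precision for success with probability tending to one is:

| Correlation bound | Critical precision |
|---|---|
| $\lambda\le e^{-1/2}\approx0.607$ | $2L$ |
| $e^{-1/2}\le\lambda\le e^{-1/4}$ | $L/\log(1/\lambda)$ |
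| $\lambda\ge e^{-1/4}\approx0.779$ | $4L$ |

Let $\lambda=0.8$, $\alpha=0.05$ and $d\sim3L$. An observer who may rely on the model succeeds with probability tending to one, for instance with the time $\sigma$ from the proof of Lemma 4. So does an observer who guards only against reversible chains. An observer who must control false alarms on all of $\mathcal K_{0.8}$ has best limiting success probability $s(0.05)\approx0.28$.

## A Lemmata

**Lemma A.1.** *For a regular pair and $D'<D$ there is $\psi\in\Psi$ such that $\mathbf E_1\psi>0$ and, under $P^0$, $\gamma_k\le e^{-D'k}$ for all large $k$.*

*Proof.* Put $\epsilon=(D-D')/3$. Let $\psi_0$ be $\log(f^1/f^0)$ truncated to $[-C,C]$. Take $C$ so large that $\mathbf E_1\psi_0>D-\epsilon$ and $1+e^{-C}<e^\epsilon$.

For bounded $\psi$, let $K_\psi$ be the Hilbert–Schmidt operator on $L^2(\pi_0)$ with kernel $ze^\psi$. We have $K_{\psi_0}1\le1+e^{-C}$. If $K_{\psi_0}^*v=\zeta v$ with $v\ne0$, integrating $|\zeta||v|\le K_{\psi_0}^*|v|$ gives $|\zeta|\le1+e^{-C}$. By compactness, the spectral radius of $K_{\psi_0}$ is below $e^\epsilon$.

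Approximate $\psi_0$ boundedly and in $\pi_0\otimes\pi_0$-measure by elements of $\Psi$. The operators converge in Hilbert–Schmidt norm, and the $\mathbf E_1$-means converge. The spectral radius is upper semicontinuous. So some $\psi_1\in\Psi$ has $\mathbf E_1\psi_1>D-\epsilon$, while $K_{\psi_1}$ has spectral radius below $e^\epsilon$.

Take $\psi=\psi_1-c$ with a rational $c\in(D-2\epsilon,D-\epsilon)$. For large $k$,
$$\gamma_k\le e^{-ck}\langle1,K_{\psi_1}^k1\rangle\le e^{-D'k}.\qquad∎$$

**Lemma A.2.** *For a regular pair, let $Q$ be the law on $\mathbb E^{2h+2}$ defined in Step 2 of Lemma 6. Let $\Lambda_t$ and $\Lambda_t^*$ be the likelihood ratios of $Q$ to the stationary $P^0$-chain on the first and on the last $t+1$ coordinates. Then, as $h\to\infty$,*
$$\frac1h\max_{t\le h}\big(|\log\Lambda_t-tD|+|\log\Lambda_t^*-tD|\big)\to0\quad\text{in }Q\text{-probability}.$$

*Proof.* Let $S_t=\sum_{i\le t}\log\big(f^1_{x_{i-1}}(x_i)/f^0_{x_{i-1}}(x_i)\big)$, and let $Q_i$ be the law of $x_i$. Then $\log\Lambda_t=S_t$ and $\Lambda_0^*=1$. For $t\ge1$ and $i=2h+1-t$,
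$$\log\Lambda_t^*=S_{2h}-S_i+\log\frac{dQ_i}{d\pi_1}(x_i)+\log\frac{d\pi_1}{d\pi_0}(x_i)-\log z(x_{2h},x_{2h+1}).$$

The sums are handled by (4). The term with $d\pi_1/d\pi_0$ is $o(h)$ uniformly in $i$, by (R3) and (4). The last term is tight, because $Q_{2h}\to\pi_1$ in total variation and $0<z<\infty$ almost everywhere.

The probability that $dQ_i/d\pi_1(x_i)<h^{-3}$ for some $1\le i\le2h$ is at most $2h^{-2}$. For the upper bound, compare with the stationary $P^1$-chain on the event $\{d\pi_0/d\pi_1(x_0)\le h\}$. The probability that $dQ_i/d\pi_1(x_i)>h^3$ for some such $i$ is at most $\pi_0(d\pi_0/d\pi_1>h)+2/h$, which tends to zero. ∎

For the last lemma, let $P$ be a transition matrix on a finite alphabet, with invariant law $\pi>0$ and $\rho(P)\le\lambda'<1$. A word $w=(y_0,\dots,y_t)$ has *level* $t$ and weight $P(w)=\prod_iP(y_{i-1},y_i)$. Only words of positive weight are considered.

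Let $b\ge2$ divide $h$. Let $M\ge0$ be a function on words of level at most $h$, equal to $1$ at level $0$. Put $c(w)=M(w)/P(w)$. Assume:

- **(A1)** $\sum_yM(wy)\le\lambda'^2M(w)$ for every $w$ of level below $h$;
- **(A2)** $c(uv)\le c(u)/b$ whenever $u$ has level $0,b,\dots,h-b$ and $v$ consists of $1,\dots,b$ letters.

**Lemma A.3.** *Let $0<\vartheta\le1/2$, $\varepsilon>0$ and $\eta=(h+3\vartheta^{-b})\varepsilon\le1/2$. There is a finite stationary Markov chain with invariant law $\nu>0$, each state of which shows a letter, with the following properties.*

*(a) The shown sequence is the stationary $P$-chain.*

*(b) Each letter $y$ has a* plain *state showing $y$, with $(1-\eta)\pi(y)\le\nu(y)\le\pi(y)$. The transition probability between plain states $y,y'$ is at least $(1-\eta)P(y,y')$.*

*(c) Each word $w$ of positive level with $M(w)>0$ has a state, its* tag*, which shows its last letter and has mass $\varepsilon\nu(y_0)M(w)$. The tag can be entered only from the tag of $w$ with its last letter deleted, or at level $1$ from the plain state $y_0$.*

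*(d) The maximal correlation is at most $\lambda'+3\sqrt\vartheta+13\sqrt\eta$.*

*Proof.* Besides plain states and tags we use *buffers* $[v_1\dots v_k]$, $2\le k\le b$. A buffer shows $v_1$ and moves to $[v_2\dots v_k]$, where $[y]$ means the plain state $y$.

Put $e(w)=M(w)-\sum_yM(wy)$. For $u$ of level $0,b,\dots,h-b$ and $v$ of $b$ letters, put
$$e(u;v)=P(uv)\Big[c(u)-c(uv)-\sum_{i=1}^{b-1}\frac{e(uv_1\dots v_i)}{P(uv_1\dots v_i)}\Big].\tag{14}$$
By (A2), $0\le e(u;v)\le P(uv)c(u)$. Telescoping gives $\sum_ve(u;v)=e(u)$.

A tag $w$ of level $t<h$ moves to the tag $wy$ with probability $M(wy)/M(w)$. The remaining probability is used as follows.

- If $b$ does not divide $t$, the tag makes a $P$-step to a plain state.
- If $b$ divides $t$, it moves to the buffer $[v]$ of $b$ letters with probability $e(w;v)/M(w)$.

A tag of level $h$ makes a $P$-step to a plain state. A plain state $y$ has three possibilities.

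- With probability $\varepsilon$ it acts as a tag of level $0$.
- With probability $\varepsilon_k=\varepsilon\vartheta^{-(b+1-k)}$, $2\le k\le b$, it moves to a buffer $[v]$ of $k$ letters drawn with law $P(yv)$.
- Otherwise it makes a $P$-step to a plain state.

The first two possibilities have total probability at most $\eta$. Take any invariant law $\nu$ and discard the states of mass zero.

*Proof of (a).* Call plain states, and tags of level divisible by $b$, *nodes*. We show by induction on $n$ that from a node the next $n$ letters follow $P$. By the induction hypothesis, we may let the letters follow $P$ after the first return to a node. The claim is then clear for a $P$-step and for a buffer drawn with law $P(yv)$.

Consider a tag $u$ of level $0,b,\dots,h-b$. The return occurs within $b$ steps. By (14), the next $b$ letters form the word $v$ with probability
$$\frac1{M(u)}\Big[e(u;v)+\sum_{i=1}^{b-1}e(uv_1\dots v_i)\frac{P(uv)}{P(uv_1\dots v_i)}+M(uv)\Big]=\frac{P(uv)}{P(u)}.$$
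This completes the induction. From any state a node is reached within $b$ steps, and the $P$-chain converges to $\pi$. Stationarity now gives (a).

*Proof of (b) and (c).* Part (c) follows from the balance equations, and (a) gives $\nu(y)\le\pi(y)$. By (A2), $c\le1$ everywhere and $c\le b^{-i}$ at level $ib$. So the tags showing $y$ have total mass at most $h\varepsilon\pi(y)$.

Write $\pi[v]=\pi(v_1)P(v)$. The stationary flow into a buffer $[v]$ of $b$ letters through the moves (14) is at most $\varepsilon\sum_ib^{-i}\pi[v]\le2\varepsilon\pi[v]$. The flow into a buffer of $k$ letters through the second kind of plain move is at most $\varepsilon_k\pi[v]$. By downward induction on $k$, all other flow into that buffer is at most
$$\Big(2\varepsilon+\sum_{i>k}\varepsilon_i\Big)\pi[v]\le4\vartheta\varepsilon_k\pi[v].\tag{15}$$
Thus $\nu([v])\le3\varepsilon_k\pi[v]$. The non-plain states showing $y$ therefore have mass at most $\eta\pi(y)$, which proves (b).

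It also follows that $\nu([v])\ge(1-\eta)\varepsilon_k\pi[v]$. By (15), at most a fraction $8\vartheta$ of the mass of a buffer arrives from non-plain states.

*Proof of (d).* Let $f,g$ have mean zero and norm one in $L^2(\nu)$. Let $f_0,g_0$ be their restrictions to plain states and $f_1,g_1$ their restrictions to the other states. Norms are taken in $L^2(\nu)$. By (b), $|\pi(f_0)|$ and $|\pi(g_0)|$ are at most $2\sqrt\eta$. We split the law of two consecutive states into four parts and use (2).

- On edges between plain states, this law lies between $(1-2\eta)\pi(y)P(y,y')$ and $\pi(y)P(y,y')$. The latter measure contributes at most $4\eta+\lambda'\|f_0\|\|g_0\|/(1-\eta)$, and the difference at most $4\eta$. The total is at most $\lambda'\|f_0\|\|g_0\|+10\eta$.
- Edges from plain to non-plain states contribute at most $\sqrt\eta$. Edges in the opposite direction contribute at most $2\sqrt\eta$.
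- Edges between tags contribute at most $\lambda'\|f_1\|\|g_1\|$, by (A1).
- Edges from non-plain states into buffers contribute at most $\sqrt{8\vartheta}$.

There are no other edges. Since $\|f_0\|\|g_0\|+\|f_1\|\|g_1\|\le1$, the sum is at most $\lambda'+3\sqrt\vartheta+13\sqrt\eta$. ∎
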